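# SHARP CONVERGENCE RATES OF THE SIMPLIFIED HOMOTOPY PERTURBATION METHOD FOR NONLINEAR ILL-POSED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplified homotopy perturbation iteration in Hilbert spaces, stopped by the discrepancy principle with factor $\tau$. The operator is assumed to be properly scaled and to satisfy a cone condition, with the derivative frozen at the initial guess and any constant $0<\eta<1$. Put $\kappa=\sqrt{1-\eta^2}$. For every $\tau>1/\kappa$ we prove local convergence, and order optimality under Hölder source conditions with exponent $\nu<\nu_*=\kappa/(1+\kappa)$, without smallness of the source element. If the operator is also of class $C^s$ with $s>s_*=1+1/(2\nu_*)$, the optimal order holds for all $\nu\le 1/2$. Examples show that none of the thresholds $1/\kappa$, $\nu_*$, $s_*$ and $1/2$ can be improved. They also show that the range $0<\nu\le1$ previously stated for this method is too large.

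**MSC.** 65J15, 65J20, 47J06.

**Keywords.** Nonlinear ill-posed equations, Homotopy perturbation method, Frozen derivative, Discrepancy principle, Order optimality, Saturation.

## 1. INTRODUCTION

Many inverse problems lead to an equation
$$F(x)=y,\tag{1}$$
where $F:D(F)\subseteq X\to Y$ acts between real Hilbert spaces and the solution $x^\dagger$ is unstable under perturbations of $y$. Regularization is needed when one only knows data $y^\delta$ with
$$\|y^\delta-y\|\le\delta .\tag{2}$$

Hanke, Neubauer and Scherzer [5] proved convergence of the Landweber iteration under a tangential cone condition. They obtained optimal rates for source exponents up to $1/2$ by adding a Lipschitz-type range invariance condition on $F'$ and smallness of the source element. Hanke [4] showed that the discrepancy factor may be close to one for weakly nonlinear problems. Recent $O(\sqrt\delta)$ estimates for Landweber-type methods, by Jin [7] and by Gao, Lu and Tian [3], allow any cone constant $\eta<1$ and any factor $\tau>(1+\eta)/(1-\eta)$, but retain range invariance. The homotopy perturbation iteration was analysed by Cao and Han [1] under the hypotheses of [5].

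These methods evaluate a new derivative in every step. Simplified methods use only $A=F'(x_0)$, where $x_0$ is the initial guess; see [8] for the Landweber iteration and [6], [10] for Gauss–Newton methods. Dixit [2] introduced the simplified homotopy perturbation iteration
$$x_{n+1}^\delta=x_n^\delta-(2I-A^*A)A^*\big(F(x_n^\delta)-y^\delta\big),\qquad x_0^\delta=x_0,\tag{3}$$
stopped at the first index $n_\delta$ for which
$$\|F(x^\delta_{n_\delta})-y^\delta\|\le\tau\delta .\tag{4}$$
The hypotheses there are $\|F'(x)\|\le1/2$, the cone condition
$$\|F(x)-F(x')-A(x-x')\|\le\eta\|F(x)-F(x')\|\tag{5}$$
on a ball, and the source condition
$$x^\dagger-x_0=(A^*A)^\nu w .\tag{6}$$
The main result [2, Theorems 7 and 8] states that
$$n_\delta=O\big(\delta^{-2/(2\nu+1)}\big),\qquad \|x^\delta_{n_\delta}-x^\dagger\|=O\big(\delta^{2\nu/(2\nu+1)}\big)\tag{7}$$
if $\eta<3/8$, $\tau>8(1+\eta)/(3-8\eta)$, $0<\nu\le1$ and $\|w\|$ is small.

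In this paper we find the thresholds that govern (7). For $0<\eta<1$ put
$$\kappa=\sqrt{1-\eta^2},\qquad \nu_*=\frac{\kappa}{1+\kappa},\qquad s_*=1+\frac1{2\nu_*}=\frac32+\frac1{2\kappa}.\tag{8}$$
Under Assumption 1 below, for every $\tau>1/\kappa$ and with no restriction on $\|w\|$, we prove the following bounds as $\delta\to0$.

| Regularity of $F$ | Source exponent | Order of the error bound | Sharpness |
|---|---|---|---|
| differentiable | $\nu<\nu_*$ | $\delta^{2\nu/(2\nu+1)}$ | the optimal order of linear theory |
| differentiable | $\nu=\nu_*$ | $\delta^{1/s_*}(\log\frac1\delta)^{1/(4\nu_*+2)}$ | attained in the worst case over $F$ |
| differentiable | $\nu>\nu_*$ | $\delta^{1/s_*}$ | best exponent, even in $C^s$ with $s<s_*$ |
| $C^s$, $s>s_*$ | $\nu\le1/2$ | $\delta^{2\nu/(2\nu+1)}$ | false for $\nu>1/2$, even for analytic $F$ |

For $\tau\le1/\kappa$ the iteration may never stop. As an illustration, for $\eta=0.3$ the requirement $\tau>52/3$ of [2] is replaced by $\tau>1.048\ldots$, while $\nu_*=0.488\ldots$ and $s_*=2.024\ldots$.

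Our results thus extend [2] in $\eta$, $\tau$ and $\|w\|$, and correct it in $\nu$. The induction in [2, Theorem 7] does not reproduce its constant, and by Section 4 it cannot be repaired for $\nu\ge\nu_*$.

Several tools come from earlier work. An auxiliary sequence in the data space was used to derive rates in [7]. Building Lyapunov functions from quadratic constraints is standard in control theory; see [9]. Constructing worst-case operators by Lipschitz extension is familiar from [11].

Section 2 treats convergence, Section 3 the rates, and Section 4 their sharpness.

## 2. CONVERGENCE ANALYSIS OF THE METHOD

Let $\mathcal B$ be the open ball with centre $x_0$ and radius $\rho\in(0,\infty]$.

**Assumption 1.**

(i) $F$ is Fréchet differentiable on $\mathcal B$, with $\|F'(x)\|\le1/2$.

(ii) Condition (5) holds for all $x,x'\in\mathcal B$, with $A=F'(x_0)$ and $0<\eta<1$.

(iii) Equation (1) has a solution $x^\dagger$ with $\|x^\dagger-x_0\|\le\rho/3$.

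The margin in (iii), which is not stated in [2], keeps the iterates in $\mathcal B$. In this section $c$ and $C$ denote positive constants depending only on $\eta$ and $\tau$.

We give $X$ the second inner product $[h,h']=\langle(2I-A^*A)^{-1}h,h'\rangle$. Its norm satisfies $\frac12\|h\|^2\le|h|^2\le\frac47\|h\|^2$. Adjoints with respect to it are marked by $\sharp$. In particular $A^\sharp=(2I-A^*A)A^*$, and $|F'(x)^\sharp\xi|^2\le\frac12\|\xi\|^2$ for $\xi\in Y$.

We say that a pair $(u,r)$ *lies in the cone* if $\|r-u\|\le\eta\|r\|$. This implies $(1-\eta)\|r\|\le\|u\|\le2\|r\|$, and it is equivalent to each of the inequalities
$$2\langle r,u\rangle\ge\|u\|^2+\kappa^2\|r\|^2,\qquad \mathcal Q(u,r):=\|u-\kappa r\|^2-2(1-\kappa)\langle r,u\rangle\le0.\tag{9}$$
Put
$$\beta=2\nu_*,\qquad p=1-\beta=\frac{1-\kappa}{1+\kappa},\qquad \gamma=\frac{\beta\kappa}2 .$$
Since $\beta^2(1-\kappa)/4=p\gamma$, Young's inequality and (9) give, for such pairs and all $v$,
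$$\beta\langle u-\kappa r,v\rangle\le2\langle r,u\rangle+p\gamma\|v\|^2.\tag{10}$$

**Lemma 1.** *Let Assumption 1 hold. For $x,x'\in\mathcal B$ put $h=x-x'$, $u=Ah$ and $r=F(x)-F(x')$. Then, for all $\xi\in Y$,*
$$|A^\sharp r|^2\le\langle r,u\rangle,\tag{11}$$
$$|h-A^\sharp r|^2\le|h|^2-\tfrac12\|u\|^2-\tfrac{\kappa^2}2\|r\|^2,\tag{12}$$
$$|h-A^\sharp(r+\xi)|^2\le|h|^2-\tfrac{\kappa^2}4\|r\|^2+6\|\xi\|^2.\tag{13}$$

*Proof.* Let $K$ be the derivative of $F$ at any point of $\mathcal B$, and let $L=A^\sharp K$. Difference quotients in (5) show that $(Ag,Kg)$ lies in the cone for each $g\in X$. Hence
$$|L^\sharp g|^2=|K^\sharp Ag|^2\le\tfrac12\|Ag\|^2\le\langle Kg,Ag\rangle=[L^\sharp g,g].$$
Thus $I-2L^\sharp$ is nonexpansive in $|\cdot|$, and so is its adjoint $I-2L$. The mean value inequality gives $|h-2A^\sharp r|\le|h|$, which is (11).

Expanding the square and using (9) and (11) gives (12). For (13), use in addition
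$$|A^\sharp(r+\xi)|^2\le\tfrac32\langle r,u\rangle+\tfrac32\|\xi\|^2,\qquad -2\langle\xi,u\rangle\le\tfrac14\|u\|^2+4\|\xi\|^2.\qquad\square$$

Write $e_n^\delta=x_n^\delta-x^\dagger$, $r_n^\delta=F(x_n^\delta)-y^\delta$ and $d_n^\delta=A^\sharp r_n^\delta$. We omit the superscript for the unstopped iteration with exact data.

**Lemma 2.** *Let Assumption 1 hold and let $j<n$. If $x_j^\delta,\dots,x_n^\delta\in\mathcal B$, then*
$$(n-j)^2|d_n^\delta|^2\le2\sum_{i=j}^{n-1}\|r_i^\delta\|^2.\tag{14}$$
*For exact data all iterates lie in $\mathcal B$, the sequence $|e_n|$ is nonincreasing, and*
$$\sum_{i\ge j}\|r_i\|^2\le C|e_j|^2,\qquad |d_n|\le\frac{C|e_j|}{n-j},\qquad\|Ae_n\|\le\frac{C|e_j|}{\sqrt{n-j}}.\tag{15}$$

*Proof.* Applying (12) to consecutive iterates gives $|d^\delta_{i+1}|^2\le|d^\delta_i|^2-\frac12\|Ad^\delta_i\|^2$. Also $|d^\delta_i|^2=\langle Ad^\delta_i,r^\delta_i\rangle$. With $m=i-j$ we obtain
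$$(m+1)^2|d^\delta_{i+1}|^2-m^2|d^\delta_i|^2\le2(m+1)\|Ad^\delta_i\|\|r^\delta_i\|-\tfrac12(m+1)^2\|Ad^\delta_i\|^2\le2\|r^\delta_i\|^2.$$
Summation proves (14).

For exact data, (12) with $x'=x^\dagger$ gives the monotonicity, hence $x_n\in\mathcal B$ by induction, and the first bound in (15). The second bound follows from (14). The third follows from $\|Ae_n\|^2\le2\langle r_n,Ae_n\rangle=2[d_n,e_n]$. $\square$

This proof uses only (5) and (11). It does not use differentiability or the identity $A=F'(x_0)$.

We next compare $e_n$ with the error of the corresponding linear iteration.

**Theorem 3.** *Let Assumption 1 hold. Put $b_n=(I-A^*A)^{2n}e_0$ and $\omega_n=\|b_n\|+\sqrt n\,\|Ab_n\|$. Then, for $N\ge1$,*
$$\|e_N\|\le CN^{-\nu_*}\Big(\|e_0\|+\sum_{n=1}^Nn^{\nu_*-1}\omega_n\Big).\tag{16}$$

*Proof.* Let $u_n=Ae_n$ and $q_n=Ab_n$. Then $b_{n+1}=b_n-A^\sharp q_n$, and the spectral theorem gives $\sum\|q_n\|^2\le\|e_0\|^2$. Define $v_0=0$ and $v_{n+1}=v_n-r_n+q_n$. Then $e_n=b_n+A^\sharp v_n$, so
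$$|e_n|^2=\langle u_n,v_n\rangle+[e_n,b_n].$$
For $n\ge1$ let $a_n=\Gamma(n+\beta)/\Gamma(n)\asymp n^\beta$ and $c_n=a_n/(n-p)\asymp n^{-p}$. Since $c_{n+1}=a_n/n$,
$$a_{n+1}-a_n=\beta c_{n+1},\qquad c_n-c_{n+1}=\frac{p\,c_{n+1}}{n-p}\ge\frac{p\,c_{n+1}^2}{a_{n+1}}.$$
For $V_n=a_n|e_n|^2+\gamma c_n\|v_n\|^2$, direct expansion with $2\gamma=\beta\kappa$ gives
$$\begin{aligned}V_{n+1}-V_n={}&\beta c_{n+1}\langle u_n-\kappa r_n,v_n\rangle-2a_{n+1}\langle r_n,u_n\rangle-\gamma(c_n-c_{n+1})\|v_n\|^2\\&+c_{n+1}\big(\beta[e_n,b_n]+2\gamma\langle q_n,v_n\rangle\big)\\&+a_{n+1}|d_n|^2+\gamma c_{n+1}\|r_n-q_n\|^2.\end{aligned}$$
The first line is nonpositive, by (10) with $v=c_{n+1}v_n/a_{n+1}$. The second is at most $Cn^{\nu_*-1}\omega_n\sqrt{V_n}$. By (15) and $\beta<1$, the sum of the third line over all $n\ge1$ is at most $C\|e_0\|^2$.

Since also $V_1\le C\|e_0\|^2$, the number $M=\max_{1\le n\le N}\sqrt{V_n}$ satisfies
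$$M^2\le C\|e_0\|^2+CM\sum_{n=1}^Nn^{\nu_*-1}\omega_n .$$
Together with $\|e_N\|\le CN^{-\nu_*}M$, this proves (16). $\square$

The next theorem reduces the case of noisy data to that of exact data.

**Theorem 4.** *Let Assumption 1 and (2) hold, and let $\tau>1/\kappa$. There is $c_0=c_0(\eta,\tau)>0$ such that, for $0<\delta\le c_0\rho$, the index $n_\delta$ is finite, the iterates up to $n_\delta$ lie in $\mathcal B$, and*
$$\|x^\delta_{n_\delta}-x^\dagger\|+\delta\sqrt{n_\delta}\le C\inf_{j\ge0}\big(\|e_j\|+\delta\sqrt{j+1}\big).\tag{17}$$
*As $\delta\to0$, the element $x^\delta_{n_\delta}$ converges to the solution of (1) nearest to $x_0$.*

*Proof.* Suppose that $x_n^\delta\in\mathcal B$ and $n<n_\delta$. Put $r=F(x_n^\delta)-y$ and $u=Ae_n^\delta$. The angle between $r_n^\delta$ and $r$ is at most $\arcsin(1/\tau)$, and the angle between $r$ and $u$ is at most $\arcsin\eta$. These two bounds add up to less than $\pi/2$, because $1/\tau<\kappa$. Moreover $\|u\|\ge(1-\eta)\|r\|$ and $\|r\|\ge(1-1/\tau)\|r_n^\delta\|$. Hence $\langle r_n^\delta,u\rangle\ge c\|r_n^\delta\|^2$.

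We now estimate $|e^\delta_{n+1}|^2$ in two ways: by expanding the square, and by (13) with $\xi=y-y^\delta$. For some $c_1=c_1(\eta,\tau)>0$ this gives
$$|e_{n+1}^\delta|^2-|e_n^\delta|^2\le-2c_1\|r_n^\delta\|^2+\min\{|d_n^\delta|^2,\,6\delta^2\}.$$

Let $j<N\le n_\delta$, suppose that the iterates before $x_N^\delta$ lie in $\mathcal B$, and put $S=\sum_{n=j}^{N-1}\|r_n^\delta\|^2$. Let $m=\lceil2/c_1\rceil$. Bound the minimum by $6\delta^2$ if $n-j\le m$, and by $2S/(n-j)^2$ otherwise, as (14) allows. The sum of these bounds is at most $6(m+1)\delta^2+c_1S$. Therefore
$$|e_N^\delta|^2+c_1(N-j)\delta^2\le|e_N^\delta|^2+c_1S\le|e_j^\delta|^2+C\delta^2.\tag{18}$$
For $j=0$ and small $c_0$ this gives $\|e_N^\delta\|<2\rho/3$. By induction the iterates stay in $\mathcal B$, and (18) then forces $n_\delta<\infty$.

The stopped sequence $\bar x_n=x^\delta_{\min\{n,n_\delta\}}$ satisfies
$$\bar x_{n+1}=\bar x_n-A^\sharp(F(\bar x_n)-y+\xi_n),$$
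where $\xi_n=y-y^\delta$ for $n<n_\delta$ and $\xi_n=y-F(x^\delta_{n_\delta})$ otherwise. As $\|\xi_n\|\le(\tau+1)\delta$, inequality (13) yields $|\bar x_j-x_j|^2\le Cj\delta^2$. For $j\ge n_\delta$ this gives the bound in (17) directly. For $j<n_\delta$, combine it with (18) for $N=n_\delta$.

Finally, by (5) the solutions in $\mathcal B$ form the set $(x^\dagger+N(A))\cap\mathcal B$. Take for $x^\dagger$ the one nearest to $x_0$. Then $e_0\perp N(A)$, so $\omega_n\to0$ by the spectral theorem. Now (16) gives $e_n\to0$, and (17) gives the last assertion. $\square$

## 3. CONVERGENCE RATES

We first assume no regularity beyond Assumption 1.

**Theorem 5.** *Let Assumption 1 and (2) hold, let $\tau>1/\kappa$, and let (6) hold with some $\nu>0$ and $w\ne0$. Put $\bar\nu=\min\{\nu,\nu_*\}$. Let $\ell(t)=1$ if $\nu\ne\nu_*$, and $\ell(t)=(1+\log t)^{1/2}$ if $\nu=\nu_*$. Then*
$$\|x_n-x^\dagger\|\le C\|w\|\,\ell(n)\,n^{-\bar\nu},\qquad n\ge1.\tag{19}$$
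*For $0<\delta\le\min\{c_0\rho,\|w\|\}$ and $E=\|w\|\,\ell(\|w\|/\delta)$,*
$$n_\delta\le C\Big(\frac E\delta\Big)^{\frac2{2\bar\nu+1}},\qquad\|x_{n_\delta}^\delta-x^\dagger\|\le CE^{\frac1{2\bar\nu+1}}\delta^{\frac{2\bar\nu}{2\bar\nu+1}}.\tag{20}$$
*The constant $C$ depends only on $\eta$, $\tau$ and $\nu$.*

*Proof.* The sums $\sum_{n\ge1}n^{2\nu-1}\lambda^{2\nu}(1+n\lambda)e^{-4n\lambda}$ are bounded uniformly for $0\le\lambda\le1/4$. The spectral theorem therefore gives $\sum_{n\ge1}n^{2\nu-1}\omega_n^2\le C\|w\|^2$. By (16) and the Cauchy–Schwarz inequality,
$$\|e_N\|\le C\|w\|N^{-\nu_*}\Big(\sum_{n=1}^Nn^{2(\nu_*-\nu)-1}\Big)^{1/2},$$
which implies (19). For (20), take $j=\lceil(E/\delta)^{2/(2\bar\nu+1)}\rceil$ in (17) and note that $\ell(j)\le C\ell(\|w\|/\delta)$. $\square$

Smoothness of $F$ enlarges the range of optimal rates. Write $s=k+\alpha$ with an integer $k\ge1$ and $0<\alpha\le1$. We say that $F$ is *of class $C^s$* if its $k$-th Fréchet derivative exists and is $\alpha$-Hölder continuous. In the rest of this section, constants may depend on $F$, $x_0$ and $x^\dagger$.

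The next lemma is an interpolation argument of Landau–Kolmogorov type.

**Lemma 6.** *Let Assumption 1 hold, let $F$ be of class $C^s$ near $x^\dagger$ with $s>2$, and put $K=F'(x^\dagger)$. For $0<\sigma<1$ and all sufficiently small $h$,*
$$\|F(x^\dagger+h)-y-Kh\|\le C\big(\|h\|^\sigma\|Ah\|+\|h\|^{s-\sigma(s-2)}\big).\tag{21}$$

*Proof.* Let $h\neq0$ and $\theta=\|h\|^\sigma$. Put $f(t)=F(x^\dagger+th/\theta)-y$ for $0\le t\le1$, and let $P$ be the Taylor polynomial of $f$ of degree $k$ at $0$. By (5) and Taylor's theorem,
$$\|f(t)\|\le C\|Ah\|/\theta,\qquad\|f(t)-P(t)\|\le Ct^s(\|h\|/\theta)^s.$$
Hence $P$ is bounded on $[0,1]$ by $CM$, where $M=\|Ah\|/\theta+(\|h\|/\theta)^s$. Interpolation at $k+1$ fixed nodes shows that its coefficients are also bounded by $CM$. Since $P(0)=0$ and $P'(0)=Kh/\theta$, we obtain $\|f(\theta)-Kh\|\le C\theta^2M$, which is (21). $\square$

**Theorem 7.** *Let Assumption 1 and (2) hold, let $\tau>1/\kappa$, and let $F$ be of class $C^s$ near $x^\dagger$ for some $s>s_*$. If (6) holds with $0<\nu\le1/2$ and any $w\in X$, then $\|x_n-x^\dagger\|=O(n^{-\nu})$ and (7) holds.*

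*Proof.* By Theorem 5 we may assume $\nu\ge\nu_*$. Let $K=F'(x^\dagger)$ and $L=A^\sharp K$.

The proof of Lemma 1 shows that the linear map $K$ satisfies (5) and (11) on $X$. By Lemma 2, $I-L$ is nonexpansive in $|\cdot|$, and $L(I-L)^n$ has norm at most $C/(n+1)$. The same holds for the adjoints. For $h_n=(I-L^\sharp)^nh$ it follows that
$$\|Ah_n\|^2\le2[L^\sharp h_n,h_n]\le C|h|^2/(n+1).$$
By duality,
$$|(I-L)^nA^\sharp\xi|\le C(n+1)^{-1/2}\|\xi\|.\tag{22}$$
Splitting the spectrum of $A^*A$ at $1/n$ gives $e_0=b+A^\sharp v$ with $\|b\|\le n^{-\nu}\|w\|$ and $\|v\|\le n^{1/2-\nu}\|w\|$. Hence $|(I-L)^ne_0|=O(n^{-\nu})$.

Since $\nu_*(s-1)>1/2$, we can choose $\mu_0\in(0,\nu_*)$ and $\sigma\in(0,1)$ such that
$$\varepsilon:=\min\big\{\sigma\mu_0,\ \mu_0\big(s-1-\sigma(s-2)\big)-\tfrac12\big\}>0.$$
Suppose that $\|e_n\|=O(n^{-\mu})$ for some $\mu\in[\mu_0,\nu]$. By Theorem 5 this is true for $\mu=\mu_0$. Then (15) with $j=\lfloor n/2\rfloor$ gives $\|Ae_n\|=O(n^{-\mu-1/2})$. By Lemma 6, the remainder $z_n=r_n-Ke_n$ satisfies $\|z_n\|=O(n^{-\mu-1/2-\varepsilon})$.

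From $e_{n+1}=(I-L)e_n-A^\sharp z_n$ and (22) we obtain
$$\|e_n\|\le Cn^{-\nu}+C\sum_{j=0}^{n-1}(n-j)^{-1/2}(j+1)^{-\mu-1/2-\varepsilon}\le C\big(n^{-\nu}+n^{-\mu-\varepsilon/2}\big).$$
For the last step, split the sum at $n/2$ and use $\nu\le1/2$. Thus $\mu$ can be replaced by $\min\{\nu,\mu+\varepsilon/2\}$, and finitely many repetitions reach $\mu=\nu$. Now (17) gives (7). $\square$

## 4. EXAMPLES

Throughout this section $\eta\in(0,1)$ is arbitrary and $\rho=\infty$. Except in Example 8, we fix any $\tau>1/\kappa$ and take $y^\delta=y$, which satisfies (2) for every $\delta$. Then $|e_n|$ is nonincreasing, so an upper bound for $n_\delta$ and a lower bound for $|e_n|$ together bound the final error from below.

**Example 8 (the factor $1/\kappa$).** Let $X=\mathbb R$, $Y=\mathbb R^2$, $x_0=1$, $x^\dagger=0$ and
$$F(x)=\tfrac12\big(\kappa x,\ \eta\psi(x)\big).$$
Here $\psi$ is smooth, $0\le\psi'\le1$, $\psi'(1)=0$, and $\psi(x)=x$ for $x\le1/2$. Assumption 1 holds because $\psi$ is 1-Lipschitz and $\kappa^2+\eta^2=1$.

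Take $y^\delta=\delta(\eta,-\kappa)$ with $\delta\le\kappa/4$. The iterates decrease strictly to $2\eta\delta/\kappa$. The first component of $r_n^\delta$ is positive, and the second is at least $\eta^2\delta/\kappa+\kappa\delta=\delta/\kappa$. So (4) is never satisfied if $\tau\le1/\kappa$.

**Example 9 (the exponent $1/2$).** Let $X=Y=\ell^2$ with orthonormal basis $(f_k)_{k\ge0}$, and put
$$Af_k=2^{-k-2}f_k,\qquad g=\frac\eta8\sum_{k\ge1}\frac{f_k}k,\qquad F(x)=Ax+(1-\cos\langle x,f_0\rangle)\,g.$$
Take $x_0=0$ and $x^\dagger=tf_0$ with any $0<t\le1$. Assumption 1 holds because $\|g\|\le\eta/4$ and $\langle F(x),f_0\rangle=\langle x,f_0\rangle/4$. Condition (6) holds for every $\nu$.

The numbers $\xi_n=\langle x_n,f_0\rangle$ increase to $t$. For $k\ge1$ and $\lambda_k=4^{-k-2}$,
$$\langle x_{n+1},f_k\rangle=(1-\lambda_k)^2\langle x_n,f_k\rangle+(2-\lambda_k)\sqrt{\lambda_k}\,\frac{\eta}{8k}\,(\cos\xi_n-\cos t).$$
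All forcing terms are nonnegative. Keeping only the first one and choosing $4^k\asymp n$ gives $\|e_n\|\ge c/(\sqrt n\log n)$ for $n\ge2$. Theorem 7 gives $n_\delta=O(1/\delta)$, so
$$\|x_{n_\delta}^\delta-x^\dagger\|\ge c\sqrt\delta\,/\log(1/\delta)$$
for small $\delta$. Hence (7) fails for every $\nu>1/2$, for this fixed analytic operator and arbitrarily small $\|w\|$.

The remaining examples use three constructions.

*Extension.* An *$\eta$-map* on a Hilbert space is a map $G=(I-Z)^{-1}$, where $Z$ is $\eta$-Lipschitz. Its increments $(u-u',G(u)-G(u'))$ lie in the cone, so $G$ has Lipschitz constant at most $1/(1-\eta)$. The Kirszbraun–Valentine theorem [12] states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Suppose that all differences of elements of some set of pairs $(u,r)$ lie in the cone. Extending $Z(r)=r-u$ then gives an $\eta$-map with $G(u)=r$ for all pairs in the set.

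*Smoothing.* Suppose that the space is separable and $G(u_0)=r_0$. Let $P_m\to I$ strongly, where $P_m$ is the orthogonal projection onto a finite-dimensional subspace $H_m$. Let $\psi_m(r)=(1-1/(m\|r\|))_+r$, which is 1-Lipschitz. Let $\varphi_m$ be a mollifier on $H_m$ supported in the ball of radius $1/(2m)$, and put
$$Z_m(r)=\int_{H_m}Z\big(r_0+\psi_m(P_m(r-r_0)-\xi)\big)\varphi_m(\xi)\,d\xi .$$
Then $Z_m$ is $\eta$-Lipschitz, equals $Z(r_0)$ near $r_0$, and tends to $Z$ pointwise. It is also *regular*, by which we mean $C^\infty$ with bounded derivatives of every positive order. Therefore $G_m=(I-Z_m)^{-1}$ is a regular $\eta$-map, $G_m\to G$ pointwise, and $G_m(u)=r_0+u-u_0$ near $u_0$. If $u_0=r_0=0$, we may replace $Z_m$ by $P_mZ_m$, and then also $G_m(H_m)\subseteq H_m$.

*Realization.* Put $\lambda_0=(1-\eta)^2/4$. For a self-adjoint operator $B$ with $0\le B\le\lambda_0$, let $A=(I-(I-B)^{1/2})^{1/2}$. Then $AA^\sharp=B$ and $B/2\le A^2\le B$. If the increments of $G$ lie in the cone, then $F=G\circ A$ is $\frac12$-Lipschitz and satisfies (5). It satisfies (11) by (9), because $\lambda_0\le\kappa^2/2$. For $y=0$, iteration (3) is solved by $x_n=A^\sharp v_n$, where
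$$v_{n+1}=v_n-G(Bv_n),\qquad Ax_n=Bv_n,\qquad|x_n|^2=\langle Bv_n,v_n\rangle.\tag{23}$$

We apply these constructions to an explicit curve. Let $\mathcal H=L^2((0,\infty),c\lambda^{p-1}d\lambda)$, and for $t>0$ define the following functions of $\lambda$:
$$v(t)=t^pe^{-\lambda t/\kappa},\qquad\Phi(t)=\big(\lambda v(t),-v'(t)\big).$$
Choose $c$ so that $\|v(1)\|=1$. Then $\|v(t)\|=t^{p/2}$. We write $\mathcal Q(\cdot\,;\cdot)$ for the symmetric bilinear form of $\mathcal Q$.

**Lemma 10.** *For $t,t'>0$,*
$$\mathcal Q(\Phi(t);\Phi(t'))=\kappa p^2\frac{(t-t')^2}{tt'(t+t')^2}\langle v(t),v(t')\rangle.\tag{24}$$
*Consequently there is an $\eta$-map $G$ on $\mathcal H$ with $G(0)=0$ and $v'(t)=-G(\lambda v(t))$.*

*Proof.* For $\Phi(t)=(u,r)$ we have $r=(\lambda/\kappa-p/t)v$ and $u-\kappa r=\kappa pv/t$. The probability density proportional to $v(t)v(t')\lambda^{p-1}$ has first moment $p\kappa/(t+t')$ and second moment $p(p+1)\kappa^2/(t+t')^2$. The left side of (24), divided by $\langle v(t),v(t')\rangle$, is therefore
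$$\frac{\kappa^2p^2}{tt'}-(1-\kappa)\Big(\frac{2\kappa p(p+1)}{(t+t')^2}-\frac{\kappa p^2}{tt'}\Big)=\kappa p^2\Big(\frac1{tt'}-\frac4{(t+t')^2}\Big),$$
where we used $(1-\kappa)(p+1)=2p$. This proves (24).

It follows that $\mathcal Q(\Phi(t))=0$ and $\mathcal Q(\Phi(t)-\Phi(t'))\le0$. So the extension applies to the curve together with the origin. $\square$

The next result shows that the logarithm in Theorem 5 is exact.

**Theorem 11.** *Let $\nu=\nu_*$ and $\tau>1/\kappa$. There is $c>0$ such that, for every sufficiently small $\delta$, some $C^\infty$ operator $F$, depending on $\delta$, satisfies Assumption 1 and (6) with $\|w\|=1$, and for $y^\delta=y$*
$$\|x^\delta_{n_\delta}-x^\dagger\|\ge c\,\delta^{1/s_*}\big(\log(1/\delta)\big)^{1/(4\nu_*+2)}.$$

*Proof.* Let $a=\nu_*+\frac12=1-\frac p2$, and let $B$ be multiplication by $\min\{\lambda,\lambda_0\}$. For a constant $M>0$ and $t\ge3$ put
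$$\hat v(t)=(t^p\log t+M\lambda^{-p})e^{-\lambda t/\kappa},\qquad\hat\Phi(t)=\big(B\hat v(t),\ \hat v(t)-\hat v(t+1)\big).$$
Although $\hat v(t)\notin\mathcal H$, scaling shows that $\|\lambda^i\partial_t^j\hat v\|=O(t^{1-a-i-j}\log t)$ whenever $i+j\ge1$. Also $0\le\lambda-B\le\lambda^2/\lambda_0$. With $g=\lambda^{1-p}e^{-\lambda t/\kappa}$ we thus have
$$\hat\Phi=(\log t)\Phi+\Psi,\qquad\Psi=M(g,g/\kappa)-(0,v/t)+\Psi_1,$$
where $\|\Psi_1\|+t\|\Psi_1'\|=O(t^{-a-1}\log t)$. In particular $\Phi$ and $\Psi$ are $O(t^{-a})$, and their derivatives are $O(t^{-a-1})$.

Since $\int_0^\infty(2\lambda/\kappa-p/t)e^{-2\lambda t/\kappa}d\lambda=\kappa(1-p)/(2t^2)$, we have
$$\mathcal Q\big(\Phi(t);(g,g/\kappa)\big)=-(1-\kappa)\langle(2\lambda/\kappa-p/t)v,g\rangle=-c\,t^{-2a}$$
with $c>0$. Fix $M$ so large that $\mathcal Q(\Phi(t);\Psi(t))\le-t^{-2a}$ for all large $t$.

Let $t<t'\le\infty$, where all curves are given the value zero at $\infty$. Write $\Delta$ for the value at $t$ minus the value at $t'$. Then
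$$\mathcal Q(\Delta\hat\Phi)=\mathcal Q\big(\Delta(\Phi\log)\big)+2\mathcal Q\big(\Delta(\Phi\log);\Delta\Psi\big)+\mathcal Q(\Delta\Psi).\tag{25}$$
The first term is nonpositive by (24). Fix $R$ large and consider two cases.

- If $t'\ge Rt$, the second term is at most $(-2+CR^{-a}\log R)\,t^{-2a}\log t\le-t^{-2a}\log t$, and the third is $O(t^{-2a})$.
- If $t'\le Rt$, put $D=t^{-2a}(t'/t-1)^2$. By (24) the first term is at most $-c_RD\log^2t$, and the other two are at most $C_RD\log t$.

Hence (25) is nonpositive for all $t$ beyond some $t_0$. Extension gives an $\eta$-map $G$ with $G(0)=0$ whose graph contains $\hat\Phi(t)$ for $t\ge t_0$.

Let $F=G\circ A$ and $x^\dagger=0$. The functions $\hat x_n=A^\sharp\hat v(t_0+n)$ belong to $\mathcal H$ and solve (3). Since $\hat v\ge v\log t$ pointwise, $|\hat x_N|\ge cN^{-\nu_*}\log N$ for large $N$.

Take as initial guess $x_0=\hat x_0\mathbf 1_{\{\lambda\ge1/N\}}$, and let $w=-A^{-2\nu_*}x_0$. Then
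$$|x_0-\hat x_0|^2\le C\int_0^{1/N}\lambda^{-p}d\lambda\le CN^{-2\nu_*},\qquad\|w\|^2\le C\int_{1/N}^\infty\lambda^{2p-1}\hat v(t_0)^2d\lambda\le C\log N.$$
By (12), the iteration started at $x_0$ still has $|x_N|\ge cN^{-\nu_*}\log N$.

Now smooth $G$ at $u_0=Ax_0$, and use $F=G_m\circ A$ and $y=F(0)$. Then Assumption 1 holds, and the lower bound for the $N$-th iterate persists for large $m$. Replace $F$ by $\theta F(\cdot/\theta)$ and $x_0$ by $\theta x_0$, where $\theta=1/\|w\|$. We obtain $\|w\|=1$ and $|e_N|\ge cN^{-\nu_*}\sqrt{\log N}$. It remains to take for $N$ the bound on $n_\delta$ in (20), rounded up. $\square$

To obtain a single operator of controlled smoothness, we need a finite-dimensional version of the curve.

**Lemma 12.** *There are $\Lambda\ge1$, $\varepsilon_0\in(0,1)$ and $C_0$, depending only on $\eta$, with the following property. For each $T\ge2$ there exist a finite-dimensional Hilbert space $H$, a unit vector $\zeta\in H$, a positive definite operator $B\le\Lambda$, a regular $\eta$-map $G$ on $H$ that equals the identity near $0$, and $h_0>0$, such that the following holds. If $0<h\le h_0$, $\|v_0-\zeta\|\le\varepsilon_0$ and $v_{n+1}=v_n-hG(Bv_n)$, then, with $N=\lfloor(T-1)/h\rfloor$,*
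$$\|v_N\|\ge\tfrac14T^{1/2-\nu_*},\qquad\|Bv_n\|\le C_0T^{-\nu_*}(nh)^{-1/2}\quad\text{for }nh\ge2T.\tag{26}$$

*Proof.* We begin with a stability estimate, valid for every $\eta$-map $G$ and every $0\le B\le\Lambda$. Let $z'=-G(Bz)+f$ and $\tilde z'=-G(B\tilde z)$ on $[1,\infty)$. Put
$$D=z-\tilde z,\qquad W=t^\beta\langle BD,D\rangle+\gamma t^{-p}\|D\|^2.$$
Inequality (10) with $v=D/t$ gives
$$W'\le2t^\beta\langle BD,f\rangle+2\gamma t^{-p}\langle D,f\rangle\le2\sqrt{(\Lambda+1)W}\;t^{\nu_*}\|f\|.$$
Consequently
$$\sup_{t\ge1}\sqrt{W(t)}\le\sqrt{\Lambda+1}\Big(\|D(1)\|+\int_1^\infty t^{\nu_*}\|f\|\,dt\Big).\tag{27}$$

Take $G$ from Lemma 10, $B=\min\{\lambda,\Lambda\}$, $z=v$ and $\tilde z(1)=\zeta:=v(1)$. Then
$$\|f\|\le C\Lambda^{-1}\|\lambda^2v\|\le C\Lambda^{-1}t^{-\nu_*-3/2}.$$
By (27), $\|D(t)\|\le C\Lambda^{-1/2}t^{p/2}$. Fix $\Lambda$ so that $\|\tilde z(t)\|\ge\frac34t^{p/2}$ for all $t\ge1$.

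Given $T$, smooth $G$ at the origin, with $\zeta\in H_m$. The vector fields $G_m(P_mBP_m\,\cdot)$ are uniformly Lipschitz and converge pointwise to $G(B\,\cdot)$. By Gronwall's inequality, the solutions starting at $\zeta$ converge on $[1,T]$. Fix $m$ so that the solution has norm at least $\frac58T^{p/2}$ at time $T$. From now on $H$, $B$ and $G$ denote $H_m$ and the restrictions of $P_mBP_m$ and $G_m$ to it.

Put $\varepsilon_0=\frac18\sqrt{\gamma/(\Lambda+1)}$, and let $z$ solve $z'=-G(Bz)$ with $\|z(1)-\zeta\|\le\varepsilon_0$. Compare $z$ by (27) with the solution starting at $\zeta$, and with the zero solution. This gives
$$\|z(T)\|\ge\tfrac12T^{p/2},\qquad\langle Bz(T),z(T)\rangle\le4(\Lambda+1)T^{-\beta}.$$
Euler's method converges uniformly for these initial values. For small $h$ we therefore have the first part of (26), as well as $\langle Bv_N,v_N\rangle\le5(\Lambda+1)T^{-\beta}$.

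If $h\Lambda\le\lambda_0$, the sequence $v_n/h$ satisfies (23) with the operator $hB$. The last bound in (15) then gives $\|Bv_n\|^2\le C\langle Bv_N,v_N\rangle/(h(n-N))$, which proves the second part of (26). $\square$

**Theorem 13.** *Let $\tau>1/\kappa$, $1<s<s_*$ and $\vartheta>1/s_*$. There is an operator $F:\ell^2\to\ell^2$ of class $C^s$ satisfying Assumption 1, with $A$ compact and injective and $x^\dagger-x_0$ an eigenvector of $A^*A$, such that for $y^\delta=y$ and all small $\delta$*
$$\|x^\delta_{n_\delta}-x^\dagger\|\ge c\,\delta^\vartheta.$$

*Proof.* We link rescaled copies of the system in Lemma 12 so that each copy supplies the initial value of the next.

*Parameters.* Choose $\mu\in(\nu_*,\frac12)$ with $\mu(s-1)<\frac12$ and $2\mu/(2\nu_*+1)\le\vartheta$. Choose $\eta_1\in(0,\eta)$ with $\nu_1:=\nu_*(\eta_1)<\mu$, and $\varepsilon>0$ with $\eta_1+2\varepsilon\le\eta(1-2\varepsilon)$.

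Let $\Lambda,\varepsilon_0,C_0$ be the constants of Lemma 12 for $\eta_1$. Put $\Lambda'=\Lambda/(1-\eta)$ and $R=2+(32C_0/(1-\eta))^2$. Take $\varepsilon_1\in(0,1]$ with $\Lambda'\varepsilon_1e^{\Lambda'\varepsilon_1}\le\varepsilon_0$. Since $\nu_1<\mu$, we can fix $T$ so large that, with $q=(R+1)T/\varepsilon_1$,
$$T^{1/2-\nu_1}\ge16,\qquad\frac{\varepsilon(1-\eta)}{16}\,T^{1/2-\nu_1}\ge q^{1/2-\mu}.\tag{28}$$
Let $H,\zeta,B,G,h_0$ be given by Lemma 12 for $\eta_1$ and $T$. Put
$$h_1=\min\{h_0,\varepsilon_1,\lambda_0/\Lambda\},\quad h_{k+1}=h_k/q,\qquad N_1=1,\quad N_{k+1}=N_k+\lceil RT/h_k\rceil.$$
By induction $N_kh_k\le\varepsilon_1$, and so $N_k\asymp1/h_k$.

Let $\varrho=\frac{1-\eta}{32}T^{-1/2-\nu_1}$. Let $\sigma$ be the convolution of $\varepsilon(\|u\|-2\varrho)_+$ with an even mollifier on $H$ supported in the ball of radius $\varrho$. Then $\sigma$ is regular, $\varepsilon$-Lipschitz and zero for $\|u\|\le\varrho$. By Jensen's inequality, $\sigma(u)\ge\varepsilon(\|u\|-2\varrho)_+$.

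Finally, choose a regular $\varepsilon$-Lipschitz function $\sigma_0$ on $\mathbb R$ that vanishes on $(-\infty,\lambda_0(1-\lambda_0)]$ and equals a constant $a_1>0$ near $\lambda_0$.

*The operator.* Let $X=Y=\mathbb R\oplus H\oplus H\oplus\cdots$ and $\mathbf B=\lambda_0\oplus h_1B\oplus h_2B\oplus\cdots$. Let $A$ correspond to $\mathbf B$ as in the realization above. It is compact and injective. For numbers $a_k>0$ defined below, put $m_k=a_kh_k$ and $\sigma_k=m_k\sigma(\cdot/m_k)$ for $k\ge1$, and set
$$\mathbf G(u)^{(0)}=u^{(0)},\qquad\mathbf G(u)^{(k)}=m_kG(u^{(k)}/m_k)-\sigma_{k-1}(u^{(k-1)})\,\zeta .$$
This map differs from a diagonal $\eta_1$-map $\mathbf G_0$ by an $\varepsilon$-Lipschitz map. Its increments therefore satisfy
$$\|\Delta\mathbf G-\Delta u\|\le(\eta_1+2\varepsilon)\|\Delta\mathbf G_0\|,\qquad\|\Delta\mathbf G\|\ge(1-2\varepsilon)\|\Delta\mathbf G_0\|,$$
so they lie in the cone with constant $\eta$.

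Put $F=\mathbf G\circ A$, $x^\dagger=0$ and $x_0=A^\sharp(1,0,0,\dots)$. Let $\mathbf v_n$ be the corresponding sequence (23), and let $u_n=\mathbf B\mathbf v_n$. No block is influenced by later blocks, so we may define recursively
$$a_k=\sum_{n\ge0}\sigma_{k-1}\big(u_n^{(k-1)}\big).\tag{29}$$

*The trajectory.* We claim that the sum (29) is positive and that its terms vanish for $n\ge N_k$. For $k=1$ this holds, with the value $a_1$ chosen above, because $u_n^{(0)}=\lambda_0(1-\lambda_0)^n$.

Assume the claim for $k$. Then $v_n=\mathbf v_n^{(k)}/a_k$ satisfies
$$v_0=0,\qquad v_{n+1}=v_n-h_kG(Bv_n)+\pi_n\zeta,$$
where $\pi_n\ge0$, $\sum\pi_n=1$, and $\pi_n=0$ for $n\ge N_k$. It follows that $\|v_n\|\le e^{\Lambda'\varepsilon_1}$ for $n\le N_k$, and hence $\|v_{N_k}-\zeta\|\le\varepsilon_0$. So (26), with $\nu_1$ in place of $\nu_*$, applies to the sequence $(v_{N_k+n})_{n\ge0}$.

Its second part gives $\|Bv_n\|\le\varrho$ for $n\ge N_{k+1}$, so the corresponding terms of $a_{k+1}$ vanish. Its first part and (28) give, for $N=\lfloor(T-1)/h_k\rfloor$,
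$$h_k\sum_{n=0}^{N-1}\|Bv_{N_k+n}\|\ge(1-\eta)\|v_{N_k+N}-v_{N_k}\|\ge\frac{1-\eta}8T^{1/2-\nu_1}.$$
Therefore
$$\frac{a_{k+1}}{a_k}=h_k\sum_{n\ge0}\sigma(Bv_n)\ge\varepsilon\Big(\frac{1-\eta}8T^{1/2-\nu_1}-2\varrho T\Big)\ge q^{1/2-\mu}.$$
This proves the claim. It also shows that
$$a_k\sqrt{h_k}\ge c\,h_k^\mu.\tag{30}$$

*Smoothness.* Write $F-A=\sum_{k\ge0}F_k$, where $F_k$ collects the terms that depend on block $k$. Each $F_k$ is regular and vanishes at $0$. For $k\ge1$, the nonzero components of $F_k(x)$ are $m_k(G(z)-z)$ and $-m_k\sigma(z)\zeta$, where $z=(Ax)^{(k)}/m_k$. On block $k$ the norm of $A$ is at most $\sqrt{\Lambda h_k}$. Hence, by (30), for $j\ge1$,
$$\sup_x\|D^jF_k(x)\|\le C_jm_k^{1-j}h_k^{j/2}\le C_j'h_k^{1/2-\mu(j-1)}.$$
Write $s=j+\alpha$ with $0<\alpha\le1$. Interpolating between the orders $j$ and $j+1$ bounds the $\alpha$-Hölder seminorm of $D^jF_k$ by $Ch_k^{1/2-\mu(s-1)}$. This bound, and the bounds for the derivatives of orders $1,\dots,j$, are summable in $k$. So $F$ is of class $C^s$.

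Each $F_k$ is constant near $x_0$, so $F'(x_0)=A$. Thus Assumption 1 holds.

*The error.* Since $B$ is positive definite and $\|v_{N_k}\|\ge1-\varepsilon_0$, relations (23) and (30) give $|x_{N_k}|\ge ch_k^\mu$. As $N_k\asymp1/h_k$ grows geometrically and $|x_n|$ is nonincreasing, $|x_n|\ge c(n+1)^{-\mu}$ for all $n$. Theorem 5 with $\nu=1$ gives $n_\delta=O(\delta^{-2/(2\nu_*+1)})$. The assertion now follows from the choice of $\mu$. $\square$

**Remark 14.** In Theorem 13, condition (6) holds for every $\nu$. Given $\nu>\nu_*$, the choice $\vartheta<2\nu/(2\nu+1)$ therefore shows that (7) can fail in each class $C^s$ with $s<s_*$. Replacing $F$ by $\theta F(\cdot/\theta)$ and $x_0$ by $\theta x_0$ preserves Assumption 1 and makes $\|w\|$ as small as desired.

## 5. CONCLUSION

Under Assumption 1, the simplified homotopy perturbation iteration with the discrepancy principle is a regularization method for every $\tau>(1-\eta^2)^{-1/2}$, and this bound on $\tau$ is exact. It is order optimal uniformly over this class of operators precisely when $\nu<\nu_*$. For an operator of class $C^s$ with $s>s_*$, the optimal order extends to all $\nu\le1/2$, and in general no further. For $s<s_*$, the worst-case exponent saturates at $1/s_*$. None of the upper bounds requires a small source element. The borderline smoothness $s=s_*$ is not decided here.
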